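# The Price of Forgetting in Black-box Iterative Machine Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a teacher can hold a forgetting learner at a target $w^*$. The learner, introduced by Liu et al. (2018), takes gradient steps on the logistic loss, and Gaussian noise of scale $\sigma$ is added to its parameter after each step. The teacher asks on average $q$ exam questions per step. In any fixed dimension $d\ge2$, and uniformly in $q$, the optimal long-run mean squared error has order
$$\sigma^2+\frac{\sigma^2}{\sigma+q}\qquad\text{or}\qquad \sigma^{4/3}+\frac{\sigma^2\log(2+q/\sigma)}{\sigma+q},$$
according to whether the learner answers with confidence scores or with predicted labels. With enough label exams, the optimum is $(\frac34+o(1))(2\|w^*\|\sigma^2)^{2/3}$, regardless of the dimension and the learning rate. The lower bounds hold for all adaptive randomized teachers, and explicit teachers attain them.

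## 1. Introduction

Machine teaching asks how to choose training data so that a learner acquires a given concept (Zhu, 2015). In its iterative form, the teacher supplies one example for each gradient step (Liu et al., 2017). Liu et al. (2018) hid the learner's parameter from the teacher. Their active teacher estimates it from exams and still achieves exponential convergence. When the learner reports only predicted labels, their guarantee assumes that the teacher is told the norm of the parameter.

They also consider a learner that forgets, modeled by adding Gaussian noise after every update. They argue that exams keep this learner exponentially teachable, and they support the argument with an experiment on a logistic learner that reports labels. However, noise of variance $\sigma^2$ per coordinate keeps the mean squared error at least $d\sigma^2$. Convergence must therefore stop at some floor. Their analysis leaves open how high this floor is and how many exams are needed to reach it.

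We answer both questions. The best root mean squared distance to the target has order $\sigma^{1/2}$ without exams, $\sigma^{2/3}$ with unlimited label exams, and $\sigma$ with unlimited score exams. We also determine the order of the error at every intermediate exam rate, and the exact leading constant for label exams.

The exponent $2/3$ has a geometric explanation. Labels reveal the direction of the parameter, so its norm can drift unnoticed. To measure the norm, the teacher can push the learner sideways by a known amount and observe the change of direction, as in ranging by parallax. Larger pushes give better measurements, but they also move the learner off target. We prove that no teacher escapes this conflict.

## 2. Related Work

The closest work is Liu et al. (2018, Section 6 and Appendix D), whose model we use. Zhou et al. (2018) and Hunziker et al. (2019) design teachers for other models of memory decay. Yeo et al. (2019) and Devidze et al. (2020) study teachers with imperfect knowledge of their learners. We know of no earlier lower bound relating exams to accuracy for the present model.

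Several of our ideas come from estimation and control. The conflict between probing and regulating a system is the subject of dual control (Feldbaum, 1960). The need to maneuver in order to infer range from bearings is classical (Nardone & Aidala, 1981), and Knudson et al. (2016) recover norms from one-bit measurements with known offsets. Our sharp lower bound adapts the argument behind the van Trees inequality and the posterior Cramér–Rao bound (Gill & Levit, 1995; Tichavský et al., 1998). Keskin & Zeevi (2017) analyze a related balance between experimentation and drift in pricing. Kostina & Hassibi (2019) study trade-offs between bit rate and control cost when the encoder can be designed. Here each bit must be the sign of a homogeneous linear form, which causes both the extra logarithm and the higher floor.

## 3. Iterative Teaching of a Forgetting Learner

**Learner.** The learner has a parameter $w_t\in\mathbb R^d$, $d\ge2$, a learning rate $\eta>0$, and a loss $\phi(y\langle w,x\rangle)$ with labels $y=\pm1$. Put $\psi=-\phi'$. We assume that $\psi$ is positive and bounded, and that $\psi'$ is continuous, negative and bounded. The logistic loss, with $\psi(z)=1/(1+e^z)$, is the main example. Absorbing the label into the example, the update is
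$$w_{t+1}=w_t+u(w_t,x_t)+\xi_t,\qquad u(w,x)=\eta\,\psi(\langle w,x\rangle)\,x,$$
where the $\xi_t\sim N(0,\sigma^2I)$ are independent.

**Teacher.** The teacher knows $\phi,\eta,\sigma$ and the target $w^*\ne0$. At each step it chooses a *lesson* $x_t$ with $\|x_t\|\le R$, possibly zero. This is synthesis-based teaching. The initial state $w_0$ is arbitrary and fixed. Our lower bounds allow the teacher to know it, and our teachers do not use it.

**Representation.** As in the original forgetting model, the teacher and learner share a feature space. An unknown orthogonal feature map gives the same dynamics in the teacher's coordinates.

**Interaction.** Before lesson $t$, the teacher adaptively asks a finite number $k_t$ of queries $a\in\mathbb R^d$. With *score feedback*, the answer is a known injective function of $\langle w_t,a\rangle$, such as its sigmoid. With *sign feedback*, it is $\operatorname{sign}\langle w_t,a\rangle$. Every answer counts as a query. The teacher may randomize, and its memory and computation are unlimited.

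Write $e_t=w_t-w^*$ and $\rho=\|w^*\|$. Choose an orthonormal basis $b_1,\dots,b_d$ with $w^*=\rho b_1$, and denote coordinates by $w^{(i)}$. Throughout, $\sigma$ is sufficiently small. Positive constants $c,C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on $d,\phi,\eta,R,\rho$, but never on $\sigma$ or $q$.

## 4. The Teaching Algorithms

There is a constant $r_0\in(0,1]$ such that one lesson can move a noiseless learner from any known $v$ with $\|v\|\le\rho+1$ to any $v'$ within distance $r_0$ (Appendix A.1). We call it *the lesson $v\to v'$*.

### 4.1. Teaching without Exams

The **review teacher** works in periods of $\lceil1/\sigma\rceil$ steps. For a small constant $r>0$ and each $i\le d$, it gives the lessons $w^*\to w^*+rb_i\to w^*$. It gives zero lessons for the rest of the period. Each round trip fixes the target and contracts deviations in one coordinate.

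### 4.2. Teaching with Score Feedback

The **score teacher** reads $w_t$ with $d$ queries once every $n$ steps. If $\|e_t\|\le r_0$, it gives the lesson $w_t\to w^*$. All its other lessons are zero.

### 4.3. Teaching with Sign Feedback

When $w^{(1)}>0$, the query $b_i-sb_1$ compares the *slope* $w^{(i)}/w^{(1)}$ with $s$. Doubling outward from a guess and then bisecting finds a slope to precision $\varepsilon$ with $O(\log(2+|\text{slope}-\text{guess}|/\varepsilon))$ queries. If a step would need more than $1/\sigma$ queries, we stop searching and use the guesses.

> **Algorithm 1. One period of the parallax teacher**
>
> The parameters are integers $B\ge1$ and $n\ge B+3$. Set $h=\sqrt2\,n\sigma$ and $\Delta=\sigma\sqrt n$. The nominal path is
> $$p_0=p_{B+2}=w^*,\qquad p_t=w^*+(-1)^t\tfrac h2 b_2\quad(1\le t\le B+1).$$
> Measure slopes to precision $h^2\Delta$, using the slopes of $p_t$ as guesses.
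>
> 1. At time $0$, obtain estimates $\pi_i$ of $w^{(i)}/w^{(1)}$ for $2\le i\le d$.
> 2. Give the lessons $p_0\to p_1\to\dots\to p_{B+2}$. At each time $1\le t\le B+1$, obtain an estimate $\tau_t$ of $w^{(2)}/w^{(1)}$.
> 3. Compute
> $$Z=\frac{\rho}{Bh}\sum_{t=1}^B\big(h+(-1)^t\rho(\tau_{t+1}-\tau_t)\big),\qquad g=\frac ZB\,b_1+\rho\sum_{i\ge2}\pi_ib_i.$$
> 4. If $\|g\|\le r_0$, give the lesson $w^*\to w^*-g$. Fill the rest of the $n$ steps with zero lessons.

Here $Z$ estimates the radial error $e^{(1)}$, and the teacher removes a fraction $1/B$ of it.

### 4.4. Restarts

Over an infinite horizon, the noise eventually takes the learner outside the region where the last two teachers work. We therefore run them in rounds.

A round begins with $\lceil1/\sigma\rceil$ steps in which the teacher queries the vector $s$ of coordinate signs and gives the lesson $-\sigma^{9/10}s$. If some coordinate has shown only one sign, the round *fails* and ends. Otherwise it *passes*. The teacher then gives a fixed list of $O(1)$ lessons that takes a noiseless learner from $0$ to $w^*$, and runs the main algorithm for $N=\lceil\sigma^{-10}\rceil$ steps.

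## 5. Theoretical Results

**Definition 1.** The *error* and the *exam rate* of a teacher are
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|e_t\|^2\qquad\text{and}\qquad\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E k_t.$$
For $q\in[0,\infty]$, let $\mathcal E_{\rm score}(\sigma,q)$ and $\mathcal E_{\rm sign}(\sigma,q)$ be the infima of the error over teachers with the given feedback and exam rate at most $q$.

The table summarizes the results up to constant factors. In the theorems, formulas at $q=\infty$ are read as limits. All proofs are in Appendix A.

| Feedback | Smallest error | Exam rate needed to reach this order |
|---|---|---|
| None | $\sigma$ | $0$ |
| Sign | $\sigma^{4/3}$ | $\sigma^{2/3}\log(1/\sigma)$ |
| Score | $\sigma^2$ | $1$ |

### 5.1. The Optimal Trade-offs

**Theorem 2.** Uniformly in $q\in[0,\infty]$,
$$\mathcal E_{\rm score}(\sigma,q)\asymp\sigma^2+\frac{\sigma^2}{\sigma+q}.$$

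**Theorem 3.** Uniformly in $q\in[0,\infty]$,
$$\mathcal E_{\rm sign}(\sigma,q)\asymp\sigma^{4/3}+\frac{\sigma^2\log(2+q/\sigma)}{\sigma+q}.$$

**Theorem 4.** Let $h_*=(2\rho\sigma^2)^{1/3}$. If $\sigma\to0$ and $q/(\sigma^{2/3}\log(1/\sigma))\to\infty$, then
$$\mathcal E_{\rm sign}(\sigma,q)=\big(\tfrac34+o(1)\big)h_*^2.$$

Theorem 4 covers every fixed $q>0$, as well as $q=\infty$. Its leading term does not depend on $d$, $\eta$, $R$ or the loss. In the optimal scheme, the probing motion accounts for one third of the error, and uncertainty about the norm accounts for the rest.

### 5.2. Lower Bounds

**Proposition 5.** A teacher with error $\mathcal E$ and exam rate at most $q<\infty$ satisfies $\mathcal E\ge c\min\{\sigma,\sigma^2/q\}$ under either type of feedback. Under sign feedback it also satisfies
$$\mathcal E\ge c\,\sigma\exp(-Cq\mathcal E/\sigma^2).$$

The second inequality is the source of the logarithm. Its proof shows that, while the learner stays within distance $H$ of the target, it takes $\Omega(\log(1/H))$ sign queries to detect the radial noise.

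**Proposition 6.** Every teacher with sign feedback has error at least $(\frac34-o(1))h_*^2$, uniformly over teachers. This holds even if it observes $w_t/\|w_t\|$ exactly at every step.

### 5.3. Upper Bounds

**Proposition 7.** The review teacher has error $O(\sigma)$. For $1\le n\le3d/\sigma$, the score teacher with restarts has error $O(n\sigma^2)$ and exam rate at most $2d/n$.

**Proposition 8.** Fix $B\ge1$ and $c_0>0$, and allow constants to depend on them. There is $h_0\in(0,\frac12]$ with the following property. If $n\ge c_0\sigma^{-2/3}$ and $h=\sqrt2\,n\sigma\le h_0$, the parallax teacher with restarts has exam rate $O(\log(1/h)/n)$ and error at most
$$(1+Ch)\Big[\frac{B+1}2n\sigma^2+V+(d-1)n\sigma^2\Big],\qquad V=\frac{Bn\sigma^2+\rho^2/(2B^2n^2)}{2-1/B}.$$

The three terms are the costs of probing, radial error and tangential drift.

## 6. Discussions and Extensions

**The value of knowing the norm.** Suppose the teacher is told $\|w_t\|$, as Liu et al. (2018) assume for sign feedback. Slopes measured to precision $\sigma$ then locate a learner near the target to within $O(\sigma)$. Using this estimate in the score teacher with $n=1$ gives error $O(\sigma^2)$. By Theorem 4, removing the assumption costs a factor of order $\sigma^{-2/3}$, however many exams are given.

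**Restricted pools.** The lower bounds allow every lesson of norm at most $R$. They therefore also apply to combination-based and pool-based teaching.

**Regression learners.** For the square loss, the example $(x,\langle w^*,x\rangle)$ multiplies the error by $I-\eta xx^\top$. Cycling through a suitably scaled basis gives error $O(\sigma^2)$ without exams. In our setting, by contrast, every nonzero lesson displaces a learner that is already at the target.

**The error criterion.** We charge every step, including those spent on review and probing, as is appropriate for a learner that stays in use. Accuracy at a single known deadline is easier, because the teacher can review intensively just before it.

## 7. Conclusions and Open Problems

In fixed dimension, Theorems 2–4 settle the trade-off between exams and accuracy for the forgetting logistic learner. Three questions remain.

**Growing dimension.** How do the curves change when $d$ grows as $\sigma$ shrinks?

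**Other learners.** Our analysis does not cover the hinge loss, and our teachers do not cover unknown non-orthogonal feature maps.

**Other constants.** What are the leading constants when the exam rate is too small to reach the floor?

# Appendix

## A. Details of the Proofs

### A.1. Preliminaries

Since $\psi'$ is bounded,
$$\|u(w,x)-u(v,x)\|\le C\|x\|^2\|w-v\|.\tag{1}$$
For $\|v\|\le\rho+1$ and $\|x\|\le R$, we have $\psi(\langle v,x\rangle)\ge c$. The intermediate value theorem then gives the lesson $v\to v'$ whenever $\|v'-v\|\le r_0$. It is parallel to $v'-v$ and has norm $O(\|v'-v\|)$. Treating the cases $\|w-w^*\|\le1$ and $\|w-w^*\|>1$ separately also gives
$$\|x\|\le C\big(\|u(w,x)\|+\|w-w^*\|\big).\tag{2}$$

For the lower bounds, fix a teacher with error $\mathcal E<\infty$ and write $u_t=u(w_t,x_t)$. Define long-run averages by
$$\overline{\mathbb E}X_t=\lim_{\beta\uparrow1}(1-\beta)\sum_t\beta^t\,\mathbb EX_t,$$
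along a sequence of $\beta$ on which the finitely many averages used below converge. Write $\overline{\mathbb P}$ for the average of an indicator. The functional $\overline{\mathbb E}$ is linear, positive and invariant under time shifts. On nonnegative sequences it is at most the upper Cesàro limit. Thus $\overline{\mathbb E}\|e_t\|^2\le\mathcal E$ and $\overline{\mathbb E}k_t\le q$.

Expanding $\mathbb E\|e_{t+1}\|^2$, $\mathbb E\|e_{t+1}-e_t\|^2$ and $\mathbb E\|w_{t+1}\|^2$, and using (2), gives
$$\mathcal E\ge d\sigma^2,\qquad\overline{\mathbb E}\|u_t\|^2\le4\mathcal E,\qquad\overline{\mathbb E}\langle w_t,u_t\rangle\le0,\qquad\overline{\mathbb E}\|x_t\|^2\le C\mathcal E.\tag{3}$$

### A.2. Few Exams Cannot Detect Radial Noise

**Lemma 9.** There is $c_1>0$ with the following property. Let $n\ge1$ and $k\ge0$ be integers, and suppose $\sigma\sqrt n\le H\le c_14^{-k}$. Assume sign feedback if $k\ge1$. For every teacher and time $s$, the following events hold together with probability at most $1/4$:

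- (a) $\sum_{t=s}^{s+n-1}\|x_t\|^2\le H^2$ and $\max_{s\le t\le s+n}\|e_t\|\le H$;
- (b) $\sum_{t=s}^{s+n-1}k_t\le k$;
- (c) $\|e_{s+n}\|\le\sigma\sqrt n/100$.

*Proof.* Condition on the teacher's random seed and on the history through $w_s$, before the queries at time $s$. Relabel $s=0$. Put $S_t=\sum_{j<t}\xi_j$ and $M_t=\max_{j\le t}\|S_j\|$. Doob's inequality gives
$$\mathbb P(M_t>L\sigma\sqrt t)\le d/L^2\qquad(L>0).\tag{4}$$
In particular, $G=\{M_n\le\sqrt{20d}\,\sigma\sqrt n\}$ has probability at least $19/20$.

For a fixed list of lessons with $\sum_j\|x_j\|^2\le H^2$, consider three trajectories from $w_0$. The trajectory $v_t$ has no noise, $w_t$ has noise $\xi_j$, and $w_t'$ has noise $\xi_j-\xi_j^{(1)}b_1$. By (1), $D=\max_{j\le t}\|w_j-v_j\|$ satisfies $D\le M_t+CH^2D$, so $D\le2M_t$ for small $c_1$. The same holds for $w'$. Hence
$$w_t=v_t+S_t+O(H^2M_t),\qquad w_t-w_t'=S_t^{(1)}b_1+O(H^2M_t).\tag{5}$$

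The teacher's first $k$ queries before time $n$ form a decision tree with fewer than $2^k$ nodes. Each node determines a time $t$, the preceding lessons, and a query $a$, which we may take to be a unit vector. Call the node *admissible* if its lessons satisfy $\sum_j\|x_j\|^2\le H^2$ and $\|v_t-w^*\|\le C_1H$. This is a deterministic property. With $C_1=1+2\sqrt{20d}$, every node visited on the event (a)$\,\cap\,G$ is admissible.

Call a node *split* if $w_t$ and $w_t'$, computed with that node's lessons, answer $a$ differently. This requires $t\ge1$. If an admissible node is split and $G$ holds, then (5) gives
$$|\langle a,w_t\rangle|\le|\langle a,w_t-w_t'\rangle|\le(|a^{(1)}|+CH^2)M_t.$$
Here $M_t\lesssim H$ and $\|w_t-\rho b_1\|\lesssim H$, so $|a^{(1)}|\lesssim H$. Substituting this back and using (5) again yields
$$|\langle a,v_t\rangle+\langle a,S_t\rangle|\le CHM_t.$$
The first summand is deterministic and the second is $N(0,t\sigma^2)$. By (4) with $L=H^{-1/2}$, this event has probability $O(\sqrt H)$. A union bound shows that, for small $c_1$, the probability that $G$ holds and some admissible node is split is at most $C2^k\sqrt H\le1/10$.

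Now run the teacher against a shadow learner whose noise has its first coordinate removed. Let $Y$ be the first coordinate of the shadow learner's error at time $n$, with $Y=0$ if that run uses more than $k$ queries. Then $Y$ is independent of $S_n^{(1)}$.

Suppose (a), (b) and $G$ hold and no admissible node is split. By induction over the queries, the two runs produce the same answers and lessons. By (5),
$$e_n^{(1)}=Y+S_n^{(1)}+O(H^2\sigma\sqrt n).$$
For small $c_1$, (c) then forces $|Y+S_n^{(1)}|\le\sigma\sqrt n/50$, an event of probability at most $1/50$. The total is at most $1/20+1/10+1/50<1/4$. ∎

**Proof of Proposition 5.** Take
$$n=\lceil10^5\mathcal E/\sigma^2\rceil,\qquad H^2=C_2n\mathcal E,\qquad k=\lfloor10nq\rfloor.$$
For a large constant $C_2$, Markov's inequality and (3) show that each of (a), (b), (c) fails with long-run probability at most $1/10$. Also $\sigma\sqrt n\le H$. Lemma 9 therefore forces $H>c_14^{-k}$ whenever the feedback is by signs or $k=0$.

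By (3), $n\asymp\mathcal E/\sigma^2$ and $H\asymp\mathcal E/\sigma$. This proves the second claim. For the first, either $k\ge1$ and $\mathcal E\gtrsim\sigma^2/q$, or $k=0$ and $\mathcal E\gtrsim\sigma$. ∎

### A.3. The Floor for Sign Feedback

**Proof of Proposition 6.** We may assume $\mathcal E\le h_*^2$. All $o(\cdot)$ terms below are uniform over such teachers. For $t\ge1$, write $w_t=r_t\theta_t$ with $r_t>0$ and $\|\theta_t\|=1$. Let $\mathcal G_t$ be generated by the teacher's seed and $\theta_1,\dots,\theta_t$. The lesson $x_t$ is $\mathcal G_t$-measurable. Define
$$\hat r_t=\mathbb E[r_t\mid\mathcal G_t],\qquad\chi_t=\mathbf 1\{\|x_t\|\le\sigma^{1/4}\},$$
$$P=\overline{\mathbb E}(r_t-\hat r_t)^2,\qquad U=\overline{\mathbb E}\chi_t\|u_t\|^2.$$
By (3), $\overline{\mathbb P}(\chi_t=0)\lesssim\sigma^{5/6}$.

*Step 1: motion causes error.* Put $\hat e_t=\mathbb E[e_t\mid\mathcal G_t]$. Since $e_t-\hat e_t=(r_t-\hat r_t)\theta_t$, we have $\overline{\mathbb E}\|\hat e_t\|^2\le\mathcal E-P$. Moreover,
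$$\mathbb E[u_t\mid\mathcal G_t]=\mathbb E[\hat e_{t+1}-\hat e_t\mid\mathcal G_t],$$
so this conditional mean has average squared norm at most $4(\mathcal E-P)$. On $\{\chi_t=1\}$, (1) bounds the total conditional variance of $u_t$ by $C\sigma\operatorname{Var}(r_t\mid\mathcal G_t)$. Therefore
$$\mathcal E\ge P+U/4-o(h_*^2).\tag{6}$$

*Step 2: an identity from rescaling the trajectory.* Let $\lambda=h_*/\rho$ and $n=1+\lceil2\lambda^{-1}\ln(1/\sigma)\rceil$. Fix $T\ge n$. Set $\alpha_t=(1-\lambda)^{T-t}$ for $T-n<t\le T$, and $\alpha_t=0$ otherwise.

Given $\mathcal G_T$, the lessons are fixed, and $(r_1,\dots,r_T)$ has density
$$p\propto\prod_{t<T}r_{t+1}^{d-1}\exp\Big(-\frac{\|w_{t+1}-w_t-u(w_t,x_t)\|^2}{2\sigma^2}\Big).$$
This density is $C^1$ in the radii, and it has Gaussian decay because $u$ is bounded. Hence
$$\sum_t\alpha_t\int_{(0,\infty)^T}\partial_{r_t}\big(r_t(r_T-\hat r_T)p\big)\,dr=0.$$
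Expanding the derivatives and substituting $w_{t+1}=w_t+u_t+\xi_t$ gives
$$\hat r_T=\mathbb E\Big[(r_T-\hat r_T)\sum_{t=T-n}^{T-1}s_t\,\Big|\,\mathcal G_T\Big],\tag{7}$$
where
$$s_t=\frac{\langle\xi_t,y_t\rangle}{\sigma^2}+\alpha_{t+1}\Big(\frac{\|\xi_t\|^2}{\sigma^2}-d\Big),$$
$$y_t=\alpha_{t+1}(w_t+u_t)-\alpha_t(w_t+\dot u_t),\qquad\dot u_t=\eta\,\psi'(\langle w_t,x_t\rangle)\langle w_t,x_t\rangle x_t.$$

Multiply (7) by the $\mathcal G_T$-measurable indicator $I_T=\prod_{t=T-n}^{T-1}\chi_t$. On $\{I_T=1\}$ we may replace $s_t$ by $\chi_ts_t$. These are martingale differences with respect to the full history, with conditional second moments $\chi_t(\|y_t\|^2/\sigma^2+2d\alpha_{t+1}^2)$. Averaging over $T$ and applying Cauchy–Schwarz gives
$$\big(\overline{\mathbb E}I_Tr_T\big)^2\le P\cdot\overline{\mathbb E}\sum_{t=T-n}^{T-1}\Big(\frac{\chi_t\|y_t\|^2}{\sigma^2}+2d\alpha_{t+1}^2\Big).\tag{8}$$

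*Step 3: estimating both sides.* Since $n\sigma^{5/6}\to0$,
$$\overline{\mathbb E}I_Tr_T\ge\rho\big(1-n\overline{\mathbb P}(\chi_t=0)\big)-\sqrt{\mathcal E}=\rho-o(1).$$
The term $t=T-n$ in (8) contributes $O(\sigma^2)$, because $\alpha_{T-n+1}\le\sigma^2$. For all other terms,
$$y_t=\alpha_{t+1}\big(\lambda w_t+u_t-(1-\lambda)\dot u_t\big).$$
We have $\chi_t\|\dot u_t\|\lesssim\sigma^{1/4}(\|x_t\|+\|e_t\|)$, so $\overline{\mathbb E}\chi_t\|\dot u_t\|^2=o(h_*^2)$. Also $\overline{\mathbb E}\|w_t\|^2=\rho^2+o(1)$, and (3) gives
$$\overline{\mathbb E}\chi_t\langle w_t,u_t\rangle\le\overline{\mathbb E}(1-\chi_t)\|w_t\|\|u_t\|\le\big(2\rho^2\,\overline{\mathbb P}(\chi_t=0)+2\mathcal E\big)^{1/2}(4\mathcal E)^{1/2}=o(h_*).$$
Consequently,
$$\overline{\mathbb E}\chi_t\|\lambda w_t+u_t-(1-\lambda)\dot u_t\|^2\le h_*^2+U+o(h_*^2).$$
Finally, $\sum_t\alpha_t^2\le1/(\lambda(2-\lambda))$ and $\sigma^2=o(h_*^2)$. Substituting into (8) yields
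$$P\ge(1-o(1))\frac{2\lambda\rho^2\sigma^2}{h_*^2+U}=(1-o(1))\frac{h_*^4}{h_*^2+U}.$$
By (6) and the arithmetic–geometric mean inequality,
$$\mathcal E\ge\frac{h_*^4}{h_*^2+U}+\frac{h_*^2+U}{4}-\frac{h_*^2}4-o(h_*^2)\ge\big(\tfrac34-o(1)\big)h_*^2.\qquad∎$$

### A.4. Restarts

**Lemma 10.** Suppose an $N$-step teacher asks at most $1/\sigma$ queries per step. Suppose that from every start with $\|e_0\|\le\sigma^{4/5}$,
$$\mathbb E\sum_{t<N}\|e_t\|^2\le N\mathcal E,\qquad\mathbb E\sum_{t<N}k_t\le Nq,\qquad\mathbb P(\|e_N\|>1)\le\sigma^{100}.$$
With restarts, it has error at most $\mathcal E+\sigma^3$ and exam rate at most $q+\sigma^3$, from every initial state.

*Proof.* Put $\nu=\sigma^{9/10}$. In the opening phase of a round, $\langle w_t,x_t\rangle\le0$. Each lesson therefore moves each coordinate against its sign by an amount in $[c\nu,C\nu]$.

Call a round *calm* if all its noise vectors outside the main algorithm have norm at most $c\nu/2$. Given the past, this has probability at least $1-\sigma^{100}$. In a calm opening phase, the absolute value of each coordinate falls by at least $c\nu/2$ per step until its sign changes. From then on it stays $O(\nu)$.

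Let $m=\|w\|_\infty$ at the start of a round, and use the potential $\Phi(w)=\sigma^{-2}\|w\|_\infty^3$. Let the *cost* of the round be either its total squared error or its number of queries, and let $b=\mathcal E+\sigma^3$ or $b=q+\sigma^3$ accordingly. Put
$$Y=\text{cost}+\Phi_{\rm end}-\Phi_{\rm start}-b\cdot\text{length}.$$
There are three cases.

- *A calm round that fails.* Some coordinate kept its sign, so $m\gtrsim\sigma^{-1/10}$, and $\|w\|_\infty$ ends at most $m-1$. The cost is $O(m^2/\sigma)$, while $\Phi$ falls by at least $m^2/\sigma^2$. Thus $Y\le-(1+m^2)$.

- *A calm round that passes.* Here $m\lesssim\sigma^{-1/10}$, the preparation costs $O(\sigma^{-2})$, and the main algorithm starts within $O(\nu)\le\sigma^{4/5}$ of $w^*$. Updates are bounded, so Cauchy–Schwarz bounds the expected final potential by $C\sigma^{-2}(1+N^3\sigma^{50})$. Given the preparation, the expectation of $Y$ is at most $C\sigma^{-2}-\sigma^3N\le-(1+m^2)$.

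- *A round that is not calm.* The largest displacement $J$ during a round has $L^6$ norm $O(N)$, and always
$$Y\lesssim N(1+m+J)^2+N/\sigma+\sigma^{-2}J(m+J)^2.$$
By Cauchy–Schwarz, this case contributes at most $C\sigma^{50-32}(1+m^2)$ to the expectation.

Hence $\mathbb E[Y\mid\text{past}]\le0$. Summing over the rounds that start before time $T$ bounds their expected total cost by $\Phi(w_0)+b(T+2N)$. ∎

During an $N$-step run started near $w^*$, every $\|e_t\|$ has $L^4$ norm $O(N)$. An event whose probability is smaller than every power of $\sigma$ therefore contributes less than every power of $\sigma$ to the expected error and query count. We call such events *negligible*.

### A.5. The Review and Score Teachers

**Proof of Proposition 7.** A lesson $ab_i$ changes only coordinate $i$, by the map $z\mapsto z+\eta a\psi(az)$. For small $a\ne0$, its derivative lies in $[0,1)$. The round trip in coordinate $i$ is therefore a map $f_i$ that fixes $z^*=w^{*(i)}$ and satisfies
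$$|f_i(z)-z^*|\le|z-z^*|-c\min\{|z-z^*|,1\}.$$

Let $n=\lceil1/\sigma\rceil$ and $\Delta=\sigma\sqrt n$. Let $D_j$ be the absolute error in coordinate $i$ at the start of period $j$. Each lesson acts by a 1-Lipschitz map, so
$$D_{j+1}\le D_j-c\min\{D_j,1\}+\Xi_j.$$
Here $\Xi_j$ is the sum of the absolute values of the first $2d$ noise terms, plus the absolute value of the sum of the others. It is independent of $D_j$, and $\mathbb E\exp(\Xi_j/\Delta)\le C$. Distinguishing whether $D_j$ exceeds a large multiple of $\Delta$ gives
$$\mathbb E\exp(D_{j+1}/\Delta)\le\tfrac12\mathbb E\exp(D_j/\Delta)+C.$$
Thus $\limsup_j\mathbb ED_j^2\lesssim\Delta^2$. In the long run, the $2d$ review steps cost $O(1)$ each and all other steps cost $O(\Delta^2)$ each. The error is $O(1/n+\Delta^2)=O(\sigma)$.

For the score teacher, as long as every exam finds $\|e_t\|\le r_0$, the error $j\le n$ steps after an exam is the sum of $j$ noise vectors. Since $n\sigma^2\lesssim\sigma$, the event that some exam in an $N$-step run finds a larger error is negligible. Lemma 10 now gives the claim. ∎

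### A.6. The Parallax Teacher

**Proof of Proposition 8.** We verify the hypotheses of Lemma 10. The assumption $n\ge c_0\sigma^{-2/3}$ gives
$$\sigma\lesssim h\Delta,\qquad\Delta/h\lesssim\sigma^{1/3},\qquad\sigma/h^2\lesssim\sigma^{1/3},\qquad\sigma^{4/5}\le\Delta.\tag{9}$$

*One period.* Count time from the start of the period, and put
$$e=e_0,\qquad m=\sum_{t=0}^{B+2}\|\xi_t\|,\qquad\Upsilon=h\|e\|+m+h\Delta.$$
Call the period *good* if $\|e\|\le h$ and $m\le h^2$, and suppose it is good. The probing lessons have norm $O(h)$. By (1), the deviations $\delta_t=w_t-p_t$ along the nominal path satisfy
$$\delta_{t+1}-\delta_t=\xi_t+O\big(h^2(\|e\|+m)\big),\qquad\delta_t=e+O(m+h^2\|e\|).\tag{10}$$
For small $h_0$, this implies $w_t^{(1)}>0$. Each search therefore succeeds within $O(\log(1/\sigma))$ queries, and the query cap is not reached.

Define $f(v,\delta)=\rho(v+\delta^{(2)})/(\rho+\delta^{(1)})$ and $v_t=(-1)^th/2$. Then $\rho\tau_t=f(v_t,\delta_t)+O(h^2\Delta)$. In the relevant region, $\nabla_\delta f=b_2+O(h)$. Using (10),
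$$f(v_{t+1},\delta_{t+1})-f(v_{t+1},\delta_t)=\xi_t^{(2)}+O(h\Upsilon),$$
$$(-1)^t\big(f(v_{t+1},\delta_t)-f(v_t,\delta_t)\big)=-\frac{h\rho}{\rho+\delta_t^{(1)}}=-h+\frac{he^{(1)}}\rho+O(h\Upsilon).$$
It follows that
$$Z=e^{(1)}+\zeta+O(\Upsilon),\qquad\zeta=\frac\rho{Bh}\sum_{t=1}^B(-1)^t\xi_t^{(2)}.$$
Similarly, $\rho\pi_i=e^{(i)}+O(\Upsilon)$. Hence $\|g\|\lesssim h$, and the correction lesson is given. By (1) and (10), for $B+3\le t\le n$,
$$e_t=\Big(\big(1-\tfrac1B\big)e^{(1)}-\tfrac1B\zeta\Big)b_1+\sum_{j=B+3}^{t-1}\xi_j+O(\Upsilon).\tag{11}$$
Without conditioning on goodness, $\zeta$ and the noise sum in (11) are independent centered Gaussians, both independent of the past. The variance of $\zeta$ is $\rho^2/(2Bn^2)\lesssim\Delta^2$.

*Bad periods are negligible.* For small $h_0$, (11) gives, in a good period,
$$\|e_n\|\le\big(1-\tfrac1{2B}\big)\|e\|+C\Big(\frac mh+\Delta+\Big\|\sum_{j=B+3}^{n-1}\xi_j\Big\|\Big).$$
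Let $\tilde e_k$ be the error at the start of period $k$, multiplied by the indicator that all earlier periods were good. By (9) and induction, $\tilde e_k$ has $L^p$ norm at most $C_p\Delta$ for every $p\ge1$. By Markov's inequality and (9), period $k$ is the first bad period with probability at most $C_p'\sigma^{p/3}$. So the event that an $N$-step run contains a bad period is negligible. By (10) and (11), so is the event $\|e_N\|>1$.

*Error.* From now on, expectations are restricted to the event that all earlier periods were good. Then $\Upsilon$ has $L^2$ norm $O(h\Delta)$. Put $V_k=\mathbb E(\tilde e_k^{(1)})^2$. Square the first coordinate of (11), and drop the indicator that the current period is good from the main term. This gives
$$V_{k+1}\le\big(1-\tfrac1B\big)^2V_k+\frac{\rho^2}{2B^3n^2}+\Delta^2+O(h\Delta^2).$$
Without its last term, this recursion has fixed point $V$. Since $V_0\le\Delta^2\le V$, we obtain $V_k\le V+O(h\Delta^2)$ for all $k$.

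By (11), each step with $t\ge B+3$ costs at most $V+(d-1)\Delta^2+O(h\Delta^2)$. By (10), the first $B+3$ steps together cost at most $(B+1)h^2/4+O(h\Delta)$. Divided by $n$, this is $(B+1)n\sigma^2/2+O(h\Delta^2)$, because $n\Delta\gtrsim1$. Adding the two contributions gives the stated error.

*Queries.* In a good period, each measured slope is within $O(\|e\|+m)$ of its guess. There are $B+d$ searches. By Jensen's inequality, their expected total number of queries is
$$O\Big(\log\Big(2+\frac{\Delta}{h^2\Delta}\Big)\Big)=O(\log(1/h)).$$
The stated bounds absorb the final incomplete period, the negligible events, and the $\sigma^3$ terms from Lemma 10. ∎

### A.7. Proofs of the Theorems

**Proof of Theorem 2.** The lower bound follows from $\mathcal E\ge d\sigma^2$ and Proposition 5. For the upper bound, apply Proposition 7. Use the review teacher if $q<\sigma$, and otherwise the score teacher with $n=\max\{1,\lceil2d/q\rceil\}$. ∎

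**Proof of Theorem 3.** Proposition 6 gives $\mathcal E\gtrsim\sigma^{4/3}$. For finite $q$, put $y=q/\sigma$ and $z=\mathcal E/\sigma$. Proposition 5 says that $z\ge c\exp(-Cyz)$. Either $Cyz\ge\frac12\log(2+y)$, or $z\ge c(2+y)^{-1/2}$. In both cases $z\gtrsim\log(2+y)/(1+y)$, which completes the lower bound.

For the upper bound, let $y_0$ be a large constant. If $y\le y_0$, use the review teacher. Otherwise apply Proposition 8 with $B=c_0=1$ and
$$n=\Big\lceil\max\Big\{\sigma^{-2/3},\ \frac{C_3\log y}{q}\Big\}\Big\rceil.$$
For a large constant $C_3$, we have $h\ge1/y$, so the exam rate is at most $q$. For large $y_0$ and small $\sigma$, we have $h\le h_0$. The error is $O(n\sigma^2+n^{-2})=O(n\sigma^2)$, as required. ∎

**Proof of Theorem 4.** The lower bound is Proposition 6. For the upper bound, fix $B$ and apply Proposition 8 with $n=\lceil\rho/(Bh_*)\rceil$. Then $h\to0$, and the exam rate is $O_B(\sigma^{2/3}\log(1/\sigma))$, which is eventually at most $q$. Both $Bn\sigma^2$ and $\rho^2/(2B^2n^2)$ are asymptotic to $h_*^2/2$. Hence
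$$\limsup_{\sigma\to0}\frac{\mathcal E_{\rm sign}(\sigma,q)}{h_*^2}\le\frac{1+1/B}4+\frac1{2-1/B}+\frac{d-1}{2B}.$$
Letting $B\to\infty$ gives $3/4$. ∎
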